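# Between-Cluster Edges in Nearest-Neighbor Graphs of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ points drawn from two clusters in the unit ball of $\mathbb R^d$ whose convex hulls are at distance at least $u$. We ask how large $n$ must be before some $k$ yields a $k$-nearest-neighbor graph with at most $\varepsilon nk/2$ expected edges between the clusters. The known guarantees require $n$ exponential in $d$. For the mutual graph we show that the worst case over all dimensions and densities is finite, and that it equals $\exp(\exp(\Theta(1/(\varepsilon u^2))))$ for small $u$ and $\varepsilon$. For the symmetric graph it is infinite. The main part is the lower bound, a density on two ellipsoids built from algebraic-geometry codes. For all $n\le\exp(\exp(c/u^2))$ and all $k$ between a large constant and $cn$, between-cluster edges make up nearly half or more of its mutual graph in expectation.

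## 1 Introduction

Graph-based clustering relies on edges staying inside clusters. Maier, Hein and von Luxburg (2007) studied when this happens in mutual and symmetric $k$-nearest-neighbor (kNN) graphs. Their Propositions 6 and 7 exclude edges between clusters by showing that the kNN radii are smaller than the distance $u$ between the clusters. This requires about $k$ sample points in each ball of radius $u$ around a cluster point, and hence in general a sample size exponential in the dimension $d$. They regard this part of their analysis as rather tight, and they name results that behave correctly in high dimensions as a long-term goal.

In this article we determine how far the dependence on $d$ can be removed when the clusters are linearly separated and a small fraction $\varepsilon$ of wrong edges is tolerated. For the symmetric graph it cannot be removed at all. For the mutual graph it can, with no assumption on the density. Margin arguments might suggest that the dimension then stops mattering at about $1/u^2$. We show that this is far from true. For small $u$ and fixed small $\varepsilon$, more than $\exp(cu^4d)$ points are necessary, whatever the choice of $k$, in all dimensions from order $u^{-4}$ up to $\exp(c/u^2)$. The best dimension-free sample size is doubly exponential, and we determine its top exponent up to a constant factor.

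Earlier bounds on between-cluster edges compare the kNN radius with the gap (Brito et al., 1997; Maier et al., 2009; Chaudhuri et al., 2014). Recently Kinger et al. (2026) added a converse for manifolds with two-sided volume growth: an edge between clusters appears when the gap is small compared with the fill distance, with constants depending on the dimension. Our upper bound applies when the kNN radii are much larger than the gap, and our lower bound produces a constant fraction of wrong edges.

It is well known that in high dimension the points of a dispersed cluster find their neighbors in a concentrated one (Hall et al., 2005; Chen and Friedman, 2017). Our example for the symmetric graph is an instance of this effect. Mutual graphs are used in practice to reduce the influence of such hubs (Ozaki et al., 2011). The Cauchy–Schwarz step in our upper bound is familiar from kernel methods (e.g., Feydy et al., 2019). The codes in our lower bound come from the counting argument of Ashikhmin et al. (2001), combined with the use of dense cosets as in Dumer et al. (2003). Our contribution there is a way to combine order $1/u^2$ such codes without widening the gap between the clusters.

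We now fix the notation. A distribution $\mathrm P$ with a density on $\mathbb R^d$ is *$u$-separated* if its support lies in the unit ball and consists of compact connected clusters $C^{(1)},\dots,C^{(m)}$, $m\ge2$, whose convex hulls have pairwise distances at least $u$. The points $X_1,\dots,X_n$ are drawn i.i.d. from $\mathrm P$, and $1\le k\le n-1$. Two points are joined

- in $G_{\rm mut}(n,k)$ if each is among the $k$ nearest neighbors of the other,
- in $G_{\rm sym}(n,k)$ if at least one is among the $k$ nearest neighbors of the other.

The mutual graph has at most $nk/2$ edges, so we set
$$\mathrm{err}_{\rm mut}(n,k)=\frac{2}{nk}\,\mathbb E\big[\text{number of between-cluster edges of }G_{\rm mut}(n,k)\big],$$
and define $\mathrm{err}_{\rm sym}\ge\mathrm{err}_{\rm mut}$ in the same way. In either graph, cluster identification in the sense of Maier et al. fails with probability at least $\mathrm{err}_{\rm mut}(n,k)$.

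Let $N_{\rm mut}(u,\varepsilon)$ be the smallest $N$ such that for every $d$, every $u$-separated distribution with two clusters and every $n\ge N$, some $k$ satisfies $\mathrm{err}_{\rm mut}(n,k)\le\varepsilon$. Define $N_{\rm sym}(u,\varepsilon)$ likewise.

## 2 Between-cluster edges of mutual and symmetric kNN graphs

### 2.1 A dimension-free bound for the mutual graph

The analysis starts from the observation that a graph with normalized Gaussian weights has little weight between linearly separated clusters. We then show that at most scales, and for most points, a mutual kNN edge has large Gaussian weight.

In this subsection $\mathrm P$ is $u$-separated and $X,Y$ are independent with law $\mathrm P$. For $\lambda>0$ put
$$\kappa(x,y)=e^{-\lambda\|x-y\|^2},\qquad Z(x)=\mathbb E\,\kappa(x,Y).$$

**Proposition 1 (Gaussian weight between clusters).** *We have*
$$\mathbb E\left[\frac{\kappa(X,Y)}{\sqrt{Z(X)Z(Y)}}\;\mathbf 1\{X,Y\text{ in different clusters}\}\right]\le m\,e^{-\lambda u^2}.$$

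*Proof.* The form $\langle\nu,\nu'\rangle_\kappa=\iint\kappa\,d\nu\,d\nu'$ on finite measures is positive semidefinite, and its norm is invariant under translations. Let $\nu_i$ be the restriction of $Z^{-1/2}\,d\mathrm P$ to $C^{(i)}$. The inequality between the arithmetic and geometric means gives
$$\langle\nu_i,\nu_i\rangle_\kappa\le\iint_{C^{(i)}\times C^{(i)}}\frac{\kappa(x,y)}{Z(x)}\,d\mathrm P(y)\,d\mathrm P(x)\le \mathrm P(C^{(i)}).$$

For $i\ne i'$ there is a unit vector $e$ with $\langle e,y-x\rangle\ge u$ for all $x\in C^{(i)}$ and $y\in C^{(i')}$. Then $\|x-(y-ue)\|^2\le\|x-y\|^2-u^2$, so $\kappa(x,y)\le e^{-\lambda u^2}\kappa(x,y-ue)$. Applying Cauchy–Schwarz to $\nu_i$ and the translate of $\nu_{i'}$ yields
$$\langle\nu_i,\nu_{i'}\rangle_\kappa\le e^{-\lambda u^2}\sqrt{\mathrm P(C^{(i)})\,\mathrm P(C^{(i')})}.$$
The square roots sum to at most $m$. □

For $j\ge1$ and $x$ in the support, let $r_j(x)$ be the smallest $r$ with $\mathrm P(\|x-Y\|^2\le r)=\exp(-2^j)$. These squared radii lie in $[0,4]$ and decrease in $j$. We call $x$ *exceptional at scale $j$* if it belongs to
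$$E_j=\big\{x:\ r_j(x)-r_{j+i}(x)>2^iu^2/96\ \text{ for some }i\ge1\big\}.$$

**Proposition 2 (Exceptional points).** *We have $\sum_{j\ge1}\mathrm P(E_j)\le768/u^2$. If $\lambda=24\cdot2^j/u^2$, then $Z(x)\le2e^{-\lambda r_j(x)}$ for all $x\notin E_j$ in the support.*

*Proof.* By telescoping, $\sum_j(r_j(x)-r_{j+i}(x))\le4i$. Hence
$$\sum_j\mathbf 1_{E_j}(x)\le\frac{96}{u^2}\sum_{i\ge1}\frac{4i}{2^i}=\frac{768}{u^2},$$
and the first claim follows by integration.

For $x\notin E_j$ we have $\lambda(r_j(x)-r_{j+i}(x))\le2^{j+i-2}$. The shell $r_{j+i}(x)<\|x-y\|^2\le r_{j+i-1}(x)$ has mass at most $\exp(-2^{j+i-1})$. Up to a null set, these shells cover the ball of squared radius $r_j(x)$. Thus
$$Z(x)\le e^{-\lambda r_j(x)}\Big(1+\sum_{i\ge1}\exp(-2^{j+i-2})\Big)\le2e^{-\lambda r_j(x)}.\qquad\square$$

**Proposition 3 (Between-cluster edges in $G_{\rm mut}(n,k)$).** *Let $j\ge1$ and $2^{j+1}\le\log(n/k)<2^{j+2}$. Then*
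$$\mathrm{err}_{\rm mut}(n,k)\le2\,\mathrm P(E_j)+2e^{-\sqrt{nk}/3}+2m\,(k/n)^5 .$$
*If moreover $k\le\sqrt n$, then with probability at least $1-m/n-ne^{-\sqrt n/3}$, every between-cluster edge has an endpoint in $E_j$.*

*Proof.* Call a sample point $x$ *wide* if its squared kNN radius exceeds $r_j(x)$. The number of other sample points within squared distance $r_j(x)$ is binomial with mean at least
$$(n-1)\sqrt{k/n}\ge0.98\sqrt{nk}\ge7k,$$
because $n/k\ge e^4$. By Chernoff's bound, a given point is wide with probability at most $e^{-\sqrt{nk}/3}$.

Take $\lambda$ as in Proposition 2, so that $e^{-\lambda u^2}\le(k/n)^6$. Consider a mutual edge $xy$ whose endpoints are neither wide nor in $E_j$. It satisfies $\|x-y\|^2\le\min\{r_j(x),r_j(y)\}$, and therefore $\kappa(x,y)\ge\frac12\sqrt{Z(x)Z(y)}$. By Proposition 1, the expected number of such edges between clusters is at most $mn^2(k/n)^6$.

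Each wide or exceptional point has degree at most $k$. This proves the first claim. For $k\le\sqrt n$ we have $mn^2(k/n)^6\le m/n$, and a union bound gives the second. □

### 2.2 The symmetric graph

All our examples use the same two clusters. For $u\le1/10$ let
$$C^{\pm}=\big\{(t,y)\in\mathbb R\times\mathbb R^{d-1}:\ 4(t\mp u)^2/u^2+4\|y\|^2\le1\big\}.$$
These are congruent ellipsoids in the unit ball at distance $u$. We call a density *admissible* if it is positive and continuous on $C^+\cup C^-$, vanishes elsewhere, and gives each ellipsoid mass $1/2$. The next proposition allows us to work with singular distributions.

**Proposition 4 (Smoothing).** *Let $\mathrm P_0$ give mass $1/2$ to each of $C^\pm$, and suppose that $\|X_1-X_2\|\ne\|X_1-X_3\|$ almost surely. For any finite set of pairs $(n,k)$, the values of $\mathrm{err}_{\rm mut}$ and $\mathrm{err}_{\rm sym}$ under $\mathrm P_0$ can be approximated simultaneously and arbitrarily well by an admissible density.*

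*Proof.* The measure $\mathrm P_0$ is a weak limit of admissible densities. The number of between-cluster edges is a bounded function on $(C^+\cup C^-)^n$ which is locally constant at every configuration without ties. Hence its expectation converges. □

**Proposition 5 (Between-cluster edges in $G_{\rm sym}(n,k)$).** *For $u\le1/10$ and $\varepsilon<1/2$ we have $N_{\rm sym}(u,\varepsilon)=\infty$.*

*Proof.* Let $d\ge3$ and let $v$ be uniform on the unit sphere of $\mathbb R^{d-1}$. Let $X$ equal $(u,v/2)$ or $(-u,v/100)$ with equal probability. Squared distances between the clusters are below $0.31$. Two points of $C^+$ have squared distance at least $3/8$ unless $\langle v,v'\rangle>1/4$, an event of probability at most $e^{-(d-1)/32}$.

Condition on the cluster labels, and let $n^-$ be the number of points in $C^-$. With probability at least $1-ne^{-(d-1)/32}$, a given point of $C^+$ has $\min\{k,n^-\}\ge kn^-/(n-1)$ of its $k$ nearest neighbors in $C^-$. Thus for every $k$,
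$$\mathrm{err}_{\rm sym}(n,k)\ge\tfrac12\big(1-ne^{-(d-1)/32}\big).$$
For any $n$, take $d$ large and apply Proposition 4. □

## 3 Clusters whose nearest neighbors lie across the gap

By Propositions 2 and 3, a constant fraction of wrong edges can occur at only $O(1/u^2)$ of the scales $j$ when $m=2$. We now construct two clusters which attain this order.

We first make almost all nearest neighbors wrong on one range of scales. We then stack order $1/u^2$ such ranges. Finally we mix shifted copies, so that no scale is left out.

### 3.1 One range of scales

A function on a finite vector space over $\mathbb F_2$ is *positive definite* if it is a nonnegative combination of the $\pm1$-valued characters. Indicators of subspaces are positive definite. The property is preserved by nonnegative combinations, products, and composition with linear maps.

In the next proposition, $a(\omega-\omega')$ plays the role of the similarity of two points, and $b(\omega)$ that of a cluster label.

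**Proposition 6 (Many similar pairs with different labels).** *For every $\delta\in(0,1/2)$ there are $\alpha,\gamma$ with $0<2\gamma\le\alpha\le1$ and an integer $H_0\ge1$ with the following property. For every integer $H\ge H_0$ there are a positive definite function $a:\mathbb F_2^H\to[0,1]$ with $a(0)=1$ and a linear form $b:\mathbb F_2^H\to\mathbb F_2$ such that*

1. *$a(z)\le\alpha$ for all $z\ne0$;*
2. *$a(z)\le\alpha-2\gamma$ for all $z\ne0$ with $b(z)=0$;*
3. *the set $M=\{z\neq0:a(z)=\alpha\}$ has at least $2^{(1/2-\delta)H}$ elements.*

*Proof.* Fix an integer $\mu\ge12/\delta$, and let $q$ be a power of $4$ with $4\mu\le q^{\delta/4}$. Let $g$ be the largest integer with $q^{\mu g+1}\le2^H$. Put
$$t=\mu g,\qquad \ell=g\sqrt q/4,\qquad\alpha=t/\ell,\qquad2\gamma=g/\ell .$$
The numbers $\alpha$ and $\gamma$ do not depend on $H$.

Let $N_q(g)$ be the largest number of rational points on a smooth projective geometrically irreducible curve of genus $g$ over $\mathbb F_q$. Elkies et al. (2004, Theorem 1.2) prove that for every even square $q$,
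$$\liminf_{g\to\infty}\frac{N_q(g)}g\ge\frac{\sqrt q-1}{2+\log2/\log q}.$$
For our $q$ the right side exceeds $\sqrt q/4$. So for large $H$ there is a curve of genus $g$ with distinct rational points $Q_0,\dots,Q_\ell$. By Weil's bound it has at most $(\sqrt q+1)^{2g}\le q^{2g}$ divisor classes of degree $t$.

Consider the divisors $\sum_{i\in S}Q_i$, where $S\subseteq\{1,\dots,\ell\}$ and $|S|=t$. At least $\binom\ell tq^{-2g}$ of them lie in one class. By weak approximation, this class has a representative $A$ whose support avoids $Q_1,\dots,Q_\ell$. Each of these sets $S$ then gives a function in the Riemann–Roch space $L(A)$ whose zeros among $Q_1,\dots,Q_\ell$ are exactly those indexed by $S$.

Every nonzero function in $L(A)$ has at most $t$ zeros among these points, and $\dim L(A)\le t+1$. The subspace $L_0=L(A-gQ_0)$ has codimension at most $g$, and its nonzero functions have at most $t-g$ such zeros. Hence some coset $L_1\ne L_0$ contains at least
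$$\binom\ell tq^{-3g}\ge\Big(\frac{\sqrt q}{4\mu}\Big)^tq^{-3t/\mu}\ge q^{(1/2-\delta/2)t}$$
functions with exactly $t$ such zeros. Since $q^t\ge2^Hq^{-\mu-1}$, this number is at least $2^{(1/2-\delta)H}$ for large $H$.

The set $L_0\cup L_1$ is a vector space over $\mathbb F_2$ with at most $2^H$ elements. Embed it in $\mathbb F_2^H$, and choose $b$ equal to $0$ on $L_0$ and to $1$ on $L_1$. For $f\in L_0\cup L_1$, let $a(f)$ be the fraction of $Q_1,\dots,Q_\ell$ at which $f$ vanishes, and set $a=0$ elsewhere. Then $a$ is an average of indicators of subspaces, and the three properties hold. □

### 3.2 Stacking many ranges

Suppose that we used several codes and let each of them carry the cluster label. Two points in different clusters would then differ in every code, and these differences would add up to a large gap. We avoid this by defining the cluster as the *parity* of the labels. A small penalty for each differing label then hurts pairs within a cluster more, because such a pair cannot differ in exactly one label.

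Fix an even integer $T\ge100$, and take $\alpha,\gamma,H_0$ from Proposition 6 with $\delta=1/T$. Put
$$\sigma=6Tu^2,\qquad\tau=2\sigma/\gamma .$$
A *block* is specified by an integer $J\ge1$, positive integers $S_0<\dots<S_J$ with $H_j:=S_j-S_{j-1}\ge H_0$, and a number $D\in\{0,S_0\}$. We require
$$\tau(D+2J)\le1/100.\tag{1}$$
In particular, $5u^2\le\sigma\le1/100$.

Let $a_j,b_j,M_j$ be given by Proposition 6 for $H_j$. Write the elements of
$$\Gamma=\mathbb F_2^{S_0}\times\mathbb F_2^{H_1}\times\dots\times\mathbb F_2^{H_J}$$
as $z=(y,z_1,\dots,z_J)$. Call $z$ *even* or *odd* according to $b(z)=\sum_jb_j(z_j)\in\mathbb F_2$. Define
$$K(z)=\sum_{i=1}^D\mathbf 1\{y_1=\dots=y_i=0\}+\mathbf 1\{y=0\}\sum_{j=1}^J\Big(\mathbf 1\{z_1=\dots=z_{j-1}=0\}\,a_j(z_j)+\gamma\,\mathbf 1\{b_j(z_j)=0\}\Big).$$
This function is nonnegative and positive definite, and $K(0)\le D+2J$.

We realize $K$ in Euclidean space by sampling characters, as in Alon and Roichman (1994). The function $K/K(0)$ is the mean of a random character. Let $d'=\lceil4S_J/u^4\rceil$. Hoeffding's inequality and a union bound over the $2^{S_J}$ elements of $\Gamma$ give characters $\chi_1,\dots,\chi_{d'}$ whose average is everywhere within $u^2$ of $K/K(0)$. A random point of the block is
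$$\Big((-1)^{b(\omega)}u,\ \ \tfrac12\sqrt\sigma\,v,\ \ \sqrt{\tfrac{\tau K(0)}{2d'}}\,\big(\chi_i(\omega)\big)_{i\le d'}\Big),$$
where $\omega$ is uniform on $\Gamma$ and $v$ is independent and uniform on the unit sphere of $\mathbb R^3$.

Two independent points of the block have squared distance
$$V=\tau\big(K(0)-K(z)\big)+\sigma\xi+\zeta(z),\qquad-u^2\le\zeta(z)\le5u^2,\tag{2}$$
where $\zeta$ is a fixed function on $\Gamma$. Here $z=\omega-\omega'$ is uniform on $\Gamma$, and $\xi=\|v-v'\|^2/4$ is independent of $z$ and uniform on $[0,1]$. This remains true conditionally on either of the two points.

Let $F$ be the distribution function of $V$. It is continuous, so the *rank* $U=F(V)$ is uniform on $[0,1]$. The two points lie in different clusters exactly when $z$ is odd. We therefore study
$$\Phi(t)=\mathrm P(z\text{ odd},\ U\le t).$$

**Proposition 7 (Close pairs in a block).**

*(a) If $D=S_0$, then $\Phi(t)\ge(1/2-1/T)\,t-2^{-S_0}$ for all $t\in[0,1]$.*

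*(b) For $1\le j\le J$ we have $\Phi(t)\ge t-2^{-S_j}$ whenever $0\le t\le2^{-S_j+(1/2-1/T)H_j-J}$.*

*Proof.* Since $\tau\gamma=2\sigma>\sigma+6u^2$, Equation (2) implies
$$K(z)\ge K(z')+\gamma\ \Longrightarrow\ \text{pairs with difference $z$ are closer than pairs with difference $z'$.}\tag{3}$$

(a) For $t<2^{-S_0}$ there is nothing to prove. Let $Y_i$ be the set of $z$ for which the first nonzero coordinate of $y$ is the $i$-th. It has mass $2^{-i}$, and $K=i-1$ on it. On $\{y=0\}$ we have $K\ge S_0$. Exactly half of each of these sets is odd.

Suppose $2^{-i}\le t\le2^{1-i}$. By (3), the event $\{U\le t\}$ consists, up to a null set, of $\{y_1=\dots=y_i=0\}$ and of the part of $Y_i$ on which $\sigma\xi+\zeta(z)\le r$, for some $r$. Given $z$, the probability of the last inequality varies with $z$ by at most $6u^2/\sigma=1/T$. So the even part of $\{U\le t\}$ exceeds the odd part by at most $t/T$.

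(b) Let $\mathcal Z$ be the set of $z$ with
$$y=0,\qquad z_1=\dots=z_{j-1}=0,\qquad z_j\in M_j,\qquad b_i(z_i)=0\ \text{ for all } i>j.$$
Its mass is $|M_j|2^{-S_j-(J-j)}\ge t$. On $\mathcal Z$ the function $K$ equals
$$K_j:=D+j-1+\alpha+\gamma(J-1).$$

We claim that $K(z)\le K_j-\gamma$ for every even $z$ outside the subspace $\{y=0,\ z_1=\dots=z_j=0\}$. If $y\ne0$, then $K(z)\le D\le K_j-\gamma$. Otherwise let $i\le j$ be the first index with $z_i\ne0$.

- If $b_i(z_i)=0$, then $K(z)\le D+i-1+(\alpha-2\gamma)+\gamma J=K_i-\gamma$.
- If $b_i(z_i)=1$, then a second label equals $1$ because $z$ is even. Hence $K(z)\le D+i-1+\alpha+\gamma(J-2)=K_i-\gamma$.

This proves the claim. By (3), pairs with such an even difference have rank at least $\mathrm P(\mathcal Z)\ge t$. The excluded subspace has mass $2^{-S_j}$, so $\mathrm P(z\text{ even},\,U\le t)\le2^{-S_j}$. □

We form a *mixture* of finitely many blocks with given weights as follows. Pad their coordinates with zeros to a common length. Then append to the points of the $i$-th block the vector $e_i/4$, where $e_1,e_2,\dots$ are standard basis vectors. Further zero coordinates may be added.

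The mixture lies in $\{\pm u\}\times\{\|y\|\le1/2\}\subset C^+\cup C^-$ and gives each ellipsoid mass $1/2$. The coordinate $v$ excludes ties, so Proposition 4 applies. Squared distances are at most $3/100$ within a block and at least $1/8$ between blocks.

The *contribution* of a block is the part of $\mathrm{err}_{\rm mut}(n,k)$ due to edges with both endpoints in it. From now on we write
$$p=\frac k{n-1},\qquad\rho_k=\max\Big\{\frac14,\ 1-\frac1{\sqrt k}\Big\}.$$

**Proposition 8 (From close pairs to mutual edges).** *Consider a block of weight $w$ in a mixture.*

*(a) If $p>w$, its contribution is at least $w^2\Phi(1/4)/2$.*

*(b) Let $p\le w$ and $\pi\ge0$. If $\Phi(t)\ge\pi t-p/(wT)$ for all $t\in[0,p/w]$, its contribution is at least $w(\pi\rho_k-1/T)$.*

*Proof.* Condition on two sample points in the block with rank $U$. The ball centered at either point and passing through the other has mass $wU$. Put
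$$h(s)=\mathrm P(\mathrm{Bin}(n-2,s)\ge k),\qquad\psi(s)=(1-2h(s))_+\,\mathbf 1\{s\le p\}.$$
By a union bound, the points are joined with probability at least $\psi(wU)$. The contribution is therefore at least
$$\frac{w^2}p\,\mathbb E\big[\psi(wU)\,\mathbf 1\{z\text{ odd}\}\big].\tag{4}$$
Markov's inequality gives $h(s)\le s/p$. If $p>w$, it follows that $\psi(wU)\ge1/2$ for $U\le1/4$. This proves (a).

The same inequality gives $\int\psi\ge p/4$. For $k\le n-2$, the function $h$ is the distribution function of the $k$-th order statistic $\Theta$ of $n-2$ uniform variables. Its mean is $p$ and its variance is at most $p^2/k$. Thus
$$\int\psi\ge p-2\,\mathbb E(p-\Theta)_+=p-\mathbb E|p-\Theta|\ge p(1-k^{-1/2}).$$
For $k=n-1$ we have $h=0$. So $\int\psi\ge p\rho_k$ in all cases.

For $s\in(0,1)$, the set $\{t\ge0:\psi(wt)>s\}$ is an initial interval of length $t_s\le p/w$. The expectation in (4) equals
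$$\int_0^1\Phi(t_s)\,ds\ge\pi\int_0^1t_s\,ds-\frac p{wT}\ge\frac pw\Big(\pi\rho_k-\frac1T\Big),$$
which proves (b). □

### 3.3 Covering all scales

Proposition 7(b) is effective when $\log_2(w/p)$ lies roughly in the upper half of an interval $[S_{j-1},S_j]$. We now shift these intervals from block to block, so that every scale is effective for about half of the blocks.

Put $c_T=\gamma/\big(4800\,T^3(1+H_0+T)\big)$. Take an integer $J$ with $1\le J\le c_T/u^2$, and let
$$s_i=T^2(J+H_0+T)\,(1+T^{-2})^i,\qquad i\in\mathbb Z.$$
For an integer $\theta_0\ge0$, the *family starting at $\theta_0$* consists of $T^2$ blocks of equal weight, indexed by $\theta=\theta_0,\dots,\theta_0+T^2-1$. Block $\theta$ has
$$S_j=\lceil s_{\theta+jT}\rceil,\qquad 0\le j\le J.$$
We take $D=S_0$ if $\theta_0=0$, and $D=0$ otherwise.

Then $H_j\ge s_0/T-1\ge H_0$. Also $D+2J\le4s_0$, so (1) holds by the choice of $c_T$. We will use that $s_i-s_{i-1}\ge\log_2T$ for $i\ge0$.

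**Proposition 9 (Contribution of a family).** *Suppose a mixture contains the family starting at $\theta_0$ with total weight $\beta$. Put $w=\beta/T^2$ and $I=\log_2(w/p)$.*

*(a) If $\theta_0=0$ and $I<0$, then $\mathrm{err}_{\rm mut}(n,k)\ge\beta^2/(20T^2)$.*

*(b) Suppose that $\theta_0=0$ and $0\le I<s_{JT}$, or that $s_{\theta_0+T^2}\le I<s_{\theta_0+JT}$. Then*
$$\mathrm{err}_{\rm mut}(n,k)\ge\beta\Big(\frac{\rho_k}2-\frac6T\Big)\ge\frac\beta{16}.$$

*Proof.* (a) Proposition 7(a) gives $\Phi(1/4)\ge1/10$ in each of the $T^2$ blocks. Apply Proposition 8(a).

(b) Let $i\ge-2$ be minimal with $I<s_{i+1}$. We distinguish two kinds of blocks.

First let $\theta\ge i+2$, which is possible only if $\theta_0=0$. Then $I<s_{\theta-1}\le S_0-\log_2T$, so $2^{-S_0}\le p/(wT)$. By Proposition 7(a), the hypothesis of Proposition 8(b) holds with $\pi=1/2-1/T$.

Now let $\theta\le i$. Write $i-\theta=(j-1)T+r$ with $1\le j\le J$ and $0\le r<T$, and suppose that
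$$T/2+3\le r\le T-2.\tag{5}$$
Put $x=s_{\theta+(j-1)T}$ and $\Delta=x/T^2\ge J+1$. We have $I\ge s_i\ge x+r\Delta$ and $s_{\theta+jT}\le xe^{1/T}\le x+(T+1)\Delta$. Therefore
$$\begin{aligned}
S_j-\big(\tfrac12-\tfrac1T\big)H_j+J&=\big(\tfrac12-\tfrac1T\big)S_{j-1}+\big(\tfrac12+\tfrac1T\big)S_j+J\\
&\le x+(T/2+2)\Delta+1+J\ \le\ I .
\end{aligned}$$
So Proposition 7(b) applies to all $t\le2^{-I}=p/w$. Moreover $I<s_{\theta+jT-1}\le S_j-\log_2T$. Thus the hypothesis of Proposition 8(b) holds with $\pi=1$.

Let $B$ be the number of blocks with $\theta\le i$. Their indices are consecutive, so at least $(T/2-4)\lfloor B/T\rfloor$ of them satisfy (5). At least $T^2-B-1$ blocks have $\theta\ge i+2$. The values of $\pi$ therefore sum to at least
$$\big(\tfrac12-\tfrac4T\big)(T^2-1)-\tfrac T2\ge\big(\tfrac12-\tfrac5T\big)T^2 .$$
Adding the contributions gives the first inequality. The second follows from $\rho_k\ge1/4$ and $T\ge100$. □

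## 4 Sample size analysis

We first use a single family to obtain a lower bound in a given dimension.

**Theorem 10 (No choice of $k$ avoids between-cluster edges).** *For every $\eta>0$ there is $c>0$ with the following property. For all $u\le c$ and $d\ge1/(cu^4)$ there is an admissible density on $C^+\cup C^-\subset\mathbb R^d$ such that, for all*
$$2\le n\le\exp\big(\min\{c\,u^4d,\ e^{c/u^2}\}\big),$$
*we have $\mathrm{err}_{\rm mut}(n,k)\ge c$ for every $k$, and*
$$\mathrm{err}_{\rm mut}(n,k)\ge\frac12\max\Big\{\frac14,\ 1-\frac1{\sqrt k}\Big\}-\eta\qquad\text{for every }k\le cn.$$

*Proof.* Take an even $T\ge\max\{100,12/\eta\}$, and use only the family starting at $0$. Write $\Lambda(J)$ for $s_{JT}$ as a function of $J$. Then
$$\Lambda(J)\ge T^32^{J/T},\qquad\Lambda(J+1)\le2\Lambda(J).$$
Every block has $S_J\le3\Lambda(J)$, so the mixture needs at most $13\Lambda(J)/u^4$ coordinates.

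Choose the largest $J\le c_T/u^2$ with $13\Lambda(J)\le u^4d$. For small $c$ the value $J=1$ qualifies. By maximality,
$$\Lambda(J)\ge\min\big\{u^4d/26,\ T^32^{\lfloor c_T/u^2\rfloor/T}\big\}.$$
For small $c$ and all $n$ in the stated range, it follows that $I<\log_2n\le s_{JT}$.

Proposition 9 now gives $\mathrm{err}_{\rm mut}(n,k)\ge1/(20T^2)$ for every $k$. If $k\le cn$ and $c\le1/(40T^2)$, then $I\ge0$, and it gives $\mathrm{err}_{\rm mut}(n,k)\ge\rho_k/2-\eta/2$. Proposition 4 concludes the proof. □

For $1/\eta^2\le k\le cn$, between-cluster edges thus make up at least a fraction $1/2-2\eta$ of the expected number of edges. In this respect the true clusters are hardly better than a random partition of the sample. One density has this property for all the sample sizes in the theorem, although a single coordinate reveals the clusters.

To obtain the dependence on $\varepsilon$, we let about $1/\varepsilon$ families take turns.

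**Theorem 11 (Dimension-free sample size).** *There are absolute constants $c,C>0$ such that for all $u,\varepsilon\in(0,c]$,*
$$\exp\Big(\exp\frac c{\varepsilon u^2}\Big)\le N_{\rm mut}(u,\varepsilon)\le\exp\Big(\exp\frac C{\varepsilon u^2}\Big),\qquad N_{\rm sym}(u,\varepsilon)=\infty .$$
*The upper bound holds for all $u\le2$ and $\varepsilon\le1$. For the lower bound, one admissible density has $\mathrm{err}_{\rm mut}(n,k)>\varepsilon$ for all $k$ and all $2\le n\le\exp(\exp(c/(\varepsilon u^2)))$.*

*Proof.* The statement on the symmetric graph is Proposition 5.

*Upper bound.* Let $\ell=\lceil3072/(\varepsilon u^2)\rceil$. By Proposition 2, some $j\in\{\ell+1,\dots,2\ell\}$ has $\mathrm P(E_j)\le\varepsilon/4$. For $n\ge\exp(2^{2\ell+1})$ choose
$$k=\lfloor n\exp(-2^{j+1})\rfloor\ge1.$$
Then $2^{j+1}\le\log(n/k)<2^{j+2}$ and $\sqrt{nk}\ge\exp(2^j)$. Proposition 3 gives
$$\mathrm{err}_{\rm mut}(n,k)\le\varepsilon/2+8\exp(-2^j)\le\varepsilon.$$

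*Lower bound.* Take $T=100$, $J=\lfloor c_T/u^2\rfloor$ and $R=\lfloor1/(100\varepsilon)\rfloor$. For small $c$ we have $J>2T$ and $R\ge1$. Mix the families starting at $\theta_l=lJT/2$, for $l=0,\dots,R-1$, with weights $\beta_l$ proportional to $2^{-l}+1/R$. Then
$$\beta_0\ge\tfrac13,\qquad\beta_l\ge\tfrac1{3R},\qquad\beta_{l+1}\ge\tfrac12\beta_l .$$

Let $\log_2n\le T^32^{RJ/(2T)}$, let $k$ be arbitrary, and put $I_l=\log_2(\beta_l/(T^2p))$. If $I_0<0$, then Proposition 9(a) gives $\mathrm{err}_{\rm mut}(n,k)\ge1/(180T^2)$. This is at least $2\varepsilon$ for small $c$.

Otherwise let $l$ be the smallest index with $I_l<s_{\theta_l+JT}$. It exists because
$$I_{R-1}<\log_2n\le s_{RJT/2}\le s_{\theta_{R-1}+JT}.$$
If $l>0$, then minimality and $JT/2>T^2$ give
$$I_l\ge I_{l-1}-1\ge s_{\theta_l+JT/2}-1\ge s_{\theta_l+T^2}.$$
So Proposition 9(b) applies to family $l$, whether $l=0$ or $l>0$. It gives $\mathrm{err}_{\rm mut}(n,k)\ge1/(48R)\ge2\varepsilon$.

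Since $RJ\ge c_T/(400\,\varepsilon u^2)$, the claim follows from Proposition 4. □

The value of $k$ in the upper bound is linear in $n$, in agreement with the recommendation of Maier et al. (2007). It can also be chosen without knowing the density: if $j$ is drawn uniformly from $\{\ell+1,\dots,2\ell\}$, the same proof bounds the average error by $\varepsilon$. The lower bound, on the other hand, holds even if $k$ is chosen with full knowledge of the density.

## 5 Conclusions and further work

We studied how many sample points are needed before a kNN graph has few edges between linearly separated clusters. For the symmetric graph there is no bound independent of the dimension. For the mutual graph there is one, and it covers all clusters simultaneously. Thus the between-cluster behavior of the two graphs differs even when one is not only interested in the most significant cluster. The improvement has a definite limit, however: a guarantee which depends only on $u$ and $\varepsilon$ must be doubly exponential in $1/(\varepsilon u^2)$.

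Several restrictions should be kept in mind.

Firstly, the upper bound concerns only edges between clusters, and it allows an exceptional set of points. It says nothing about connectedness within clusters, and in high dimension the mutual graph may have far fewer than $nk/2$ edges. It therefore does not imply cluster identification, whereas the lower bounds do obstruct identification.

Secondly, our clusters are smooth and convex, but the densities on them are very far from uniform. We do not know whether a singly exponential sample size suffices for uniform distributions on convex clusters.

Finally, the constants in the lower bounds are very small. The construction shows which general theorems are possible, and it does not predict the behavior of typical data sets. It would be useful to have a condition that can be checked on a sample and that certifies that $\mathrm P(E_j)$ is small at a given scale.

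## Bibliography

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms*, 5:271–284, 1994.

A. Ashikhmin, A. Barg, and S. Vlăduţ. Linear codes with exponentially many light vectors. *J. Combin. Theory Ser. A*, 96:396–399, 2001.

M. Brito, E. Chavez, A. Quiroz, and J. Yukich. Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Stat. Probabil. Lett.*, 35:33–42, 1997.

K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inf. Th.*, 60:7900–7912, 2014.

H. Chen and J. Friedman. A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.*, 112:397–409, 2017.

I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Th.*, 49:22–37, 2003.

N. Elkies, E. Howe, A. Kresch, B. Poonen, J. Wetherell, and M. Zieve. Curves of every genus with many points, II: Asymptotically good families. *Duke Math. J.*, 122:399–422, 2004. arXiv:math/0208060.

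J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. In *Proceedings of AISTATS*, 2019.

P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *J. Roy. Statist. Soc. B*, 67:427–444, 2005.

S. Kinger, L. Dyballa, and S. W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.

M. Maier, M. Hein, and U. von Luxburg. Cluster identification in nearest-neighbor graphs. In *Proceedings of ALT*, 2007.

M. Maier, M. Hein, and U. von Luxburg. Optimal construction of k-nearest-neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.*, 410:1749–1764, 2009.

K. Ozaki, M. Shimbo, M. Komachi, and Y. Matsumoto. Using the mutual k-nearest neighbor graphs for semi-supervised classification of natural language data. In *Proceedings of CoNLL*, 2011.
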